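\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Symp}{\mathrm{Symp}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{The Logarithmic Price of Symplecticity: Limits of Universal Approximation by Symplectic Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symplectic Generative Networks (SGNs) were proposed with the claim that they approximate volume-preserving diffeomorphisms uniformly. In dimension $2d\ge4$ the Eliashberg--Gromov theorem rules this out, whereas a lemma of Katok gives approximation in mean. We quantify how much regularity such an approximation can have. We prove that: (i) a symplectic map within $L^1$ distance $\varepsilon$ of a fixed non-symplectic map has mean Jacobian norm at least $c\log(1/\varepsilon)$, (ii) this order is attained when the target reverses some of the momenta, (iii) every smooth volume-preserving target can be reached with mean Jacobian norm polylogarithmic in $1/\varepsilon$, and (iv) for $sr<1$ the closure of SGNs in $W^{s,r}$ consists exactly of the incompressible maps in that space. Universal approximation holds in $H^s$ if and only if $s<1/2$. All of the approximants can be taken to be stable SGNs with a single separable Hamiltonian.
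\end{abstract}

\section{Introduction}\label{sec:intro}

A normalizing flow that preserves volume needs no Jacobian determinant. The Symplectic Generative Network of Aich and Aich \cite{AA} obtains this property by applying the leapfrog integrator to a neural Hamiltonian. The resulting map also preserves the symplectic form, which is a much stronger constraint. Theorems 6.1 and 6.2 of \cite{AA} assert that the extra constraint costs nothing: every volume-preserving diffeomorphism isotopic to the identity is said to be a uniform limit of SGNs.

Two classical results bear on this assertion. By the Eliashberg--Gromov theorem \cite{El,Gr,HZ}, a smooth uniform limit of symplectic diffeomorphisms is symplectic, so the assertion is false in dimension at least four. By Katok's basic lemma \cite{Ka}, symplectic diffeomorphisms do approximate volume-preserving maps in mean. The lemma cuts phase space into small cubes and rearranges them, without controlling the derivative between the cubes. How irregular must a symplectic map be if it is to imitate a non-symplectic one?

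Let $F$ be a smooth volume-preserving embedding of the cube $\Omega=[0,1]^{2d}$, $d\ge2$, that is not symplectic. Our results are as follows.

\begin{enumerate}
\item \textbf{A Logarithmic Lower Bound (Sec.~\ref{sec:lower}):} There are a cube $Q\subset\Omega$ and a constant $C$ such that every symplectic map $\Phi$ satisfies
\[
\int_Q\log^+\frac1{|\Phi-F|}\;\le\;C\int_\Omega|D\Phi| .
\]
In words, the mean number of correct digits on $Q$ is at most a constant times the mean Jacobian norm. The width, the depth and the number of integration steps play no role.

\item \textbf{Matching Examples (Sec.~\ref{sec:upper}):} If $F$ reverses some of the momenta, then the least mean Jacobian norm of an SGN with $L^1$ error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$. For $1<r\le\infty$, the least $L^r$ norm of its Jacobian is $\Theta(\varepsilon^{-(1-1/r)})$.

\item \textbf{Universal Approximation at Polylogarithmic Cost (Sec.~\ref{sec:upper}):} For every $F$ there is an integer $m$ such that mean Jacobian norm $O(\log^m(1/\varepsilon))$ suffices.

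\item \textbf{The Sobolev Threshold (Sec.~\ref{sec:sobolev}):} For $1\le r\le2$ and $0<s<1$, the map $F$ is a limit of SGNs in $W^{s,r}(\Omega)$ if and only if $sr<1$. For all $r$ with $sr<1$ we identify the whole closure.
\end{enumerate}

The lower bound comes from the symplectic area of small loops. A symplectic map preserves this area and $F$ does not, so the image of a loop must make a detour. We show that detours at different scales have to be paid for separately. For the upper bound, we approximate a planar reflection at bounded cost per scale and then write $F$ as a finite product of reflections and symplectic maps.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines the model and reduces approximation by SGNs to approximation by symplectic diffeomorphisms. Sections~\ref{sec:lower} through~\ref{sec:sobolev} prove the results, and Section~\ref{sec:conclusion} states what we leave open.

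\section{Related Work}\label{sec:related}

\subsection{Qualitative vs.\ Quantitative Approximation}

\textbf{Approximation in Mean:} Katok's lemma \cite{Ka} has been used or reproved to approximate measure-preserving maps by symplectic ones in measure \cite{OW} and in $L^r$ \cite{Po}, and to describe the densities reachable by Hamiltonian flows \cite{KPS}. Brenier and Gangbo \cite{BG} treat approximation by volume-preserving diffeomorphisms, and we borrow their use of Birkhoff's theorem. These density theorems give no bounds on the derivatives of the approximants.

\textbf{Quantitative Non-Squeezing:} The closest quantitative work we know is that of Sackel, Song, Varolgunes and Zhu \cite{SSVZ}. They consider the least volume that an $L$-Lipschitz symplectic embedding of a four-dimensional ball leaves outside a thinner cylinder, and show that it lies between $cL^{-2}$ and $CL^{-1}$. Their construction separates pieces by stretching thin slabs, as in symplectic folding. We use the same device in Section~\ref{sec:sobolev}.

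\textbf{Our Contribution:} A Lipschitz constant can be large because of a tiny set, so lower bounds on it do not imply lower bounds on $\int|D\Phi|$. To our knowledge, both the logarithmic lower bound and the polylogarithmic upper bound for this integral are new.

\subsection{Symplectic vs.\ Topological Obstructions in Sobolev Spaces}

\textbf{The Sign of the Jacobian:} The sign of the Jacobian of weak limits of Sobolev and $BV$ homeomorphisms is studied in \cite{HO,Pe}. That obstruction concerns orientation, whereas ours applies to targets isotopic to the identity. Goldstein and Haj\l asz \cite{GH} produce reflections on Cantor sets by exchanging nested subcubes. Our planar construction follows this pattern, with turns of rectangles in the manner of Depauw \cite{De}.

\textbf{Half a Derivative:} The action of a loop is continuous in $H^{1/2}$ \cite{HZ}, and so is the planar distributional Jacobian \cite{BN}. The rigid side of our threshold is a short consequence of the first fact.

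\textbf{Our Contribution:} We show that for $r\le2$ nothing but incompressibility survives below this threshold.

\subsection{Generating Groups of Diffeomorphisms}

\textbf{Shears:} Turaev \cite{Tu} proved that iterates of a single H\'enon-like map approximate any symplectic diffeomorphism. This result underlies the universality of SympNets \cite{Jin}. Proposition~\ref{prop:realize} adapts to a stable leapfrog scheme his idea of storing different layers in different regions of one potential.

\textbf{Maximality:} Theorem~\ref{thm:factor} is a version of Gromov's theorem that the symplectic group is essentially maximal among groups of volume-preserving diffeomorphisms \cite[\S3.4.4]{Gr}. We prove the version we need directly, using the ordinary implicit function theorem and a regularity argument of Ebin and Marsden \cite{EM}.

\section{Symplectic Generative Networks and Their Jacobian Cost}\label{sec:model}

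\subsection{Phase Space and Notation}

Throughout, $d\ge2$, $n=2d$ and $\Omega=[0,1]^n$. Points of $\R^n$ are written $z=(q,p)$, and
\[
\omega=\sum_{i=1}^d dq_i\wedge dp_i,\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}.
\]
The symbol $|\cdot|$ denotes Euclidean norm, operator norm or Lebesgue measure. A $C^1$ map $\Phi$ is \emph{symplectic} if $\Phi^*\omega=\omega$. In that case $\det D\Phi=1$, and hence $|D\Phi|\ge1$. We write $\Symp$ for the group of $C^\infty$ symplectic diffeomorphisms of $\R^n$.

A \emph{volume-preserving target} is a $C^\infty$ embedding $F$ of a neighborhood of $\Omega$ into $\R^n$ with $|\det DF|=1$. For nonempty $I\subset\{1,\dots,d\}$, the \emph{momentum reversal} $R_I$ changes the sign of $p_i$ for each $i\in I$. It is a volume-preserving target and is not symplectic. The reversal $R_{\{1,2\}}$ is a rotation of the $(p_1,p_2)$-plane, so it is isotopic to the identity.

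\subsection{The Model}

Let $H(q,p)=K(p)+V(q)$, where $K$ and $V$ are $\tanh$ networks. A leapfrog step of size $\Delta t$ consists of the successive updates
\[
p\leftarrow p-\tfrac{\Delta t}2\nabla V(q),\qquad q\leftarrow q+\Delta t\,\nabla K(p),\qquad p\leftarrow p-\tfrac{\Delta t}2\nabla V(q).
\]
An \emph{SGN} is an iterate of this step, and so belongs to $\Symp$. We call it \emph{stable} if it satisfies the condition of \cite[Theorem 8.3]{AA}, which here reads
\[
\Delta t<\frac2{\sqrt{L_qL_p}},\qquad L_q=\sup_{\R^d}|\nabla^2V|,\quad L_p=\sup_{\R^d}|\nabla^2K|.
\]
We use separable Hamiltonians because the explicit update of \cite{AA} need not preserve volume otherwise. For $H=q_1p_1$, its determinant is $(1+\Delta t)(1-\Delta t/2)^2$. Our lower bounds hold for all symplectic maps, so they also cover any symplectic integrator for any Hamiltonian.

\begin{definition}[Jacobian Cost]
For $1\le r\le\infty$ and $0<\varepsilon\le1/2$, let
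\[
\cC_r(F,\varepsilon)=\inf\bigl\{\|D\Phi\|_{L^r(\Omega)}:\ \Phi\text{ is a stable SGN and }\|\Phi-F\|_{L^1(\Omega)}<\varepsilon\bigr\}.
\]
The reference rates are $\ell_1(\varepsilon)=\log(1/\varepsilon)$ and $\ell_r(\varepsilon)=\varepsilon^{-(1-1/r)}$ for $r>1$.
\end{definition}

Constants $c,C>0$ may depend on $F$, $d$ and the exponents. They never depend on $\varepsilon$ or $\Phi$.

\subsection{Realization by a Single Stable Hamiltonian}

We use two published results. Turaev \cite{Tu} proved that every element of $\Symp$ can be approximated in $C^\infty$ on any compact set by an iterate of a map $(q,p)\mapsto(p+\eta,-q+\nabla U(p))$, where $U$ is a polynomial and $\eta\in\R^d$. Hornik \cite{Ho} proved that $\tanh$ networks with one hidden layer approximate smooth functions in $C^2$ on compact sets.

\begin{proposition}[Realization]\label{prop:realize}
For any prescribed $\Delta t>0$, every $\Psi\in\Symp$ is a limit in $C^1(\Omega)$ of stable SGNs with step size $\Delta t$.
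\end{proposition}

\begin{proof}
Rescaling $H$ reduces the claim to $\Delta t=1$.

\textbf{Step 1: Small kicks and drifts.}
Call $(q,p)\mapsto(q,p-\nabla V(q))$ a kick and $(q,p)\mapsto(q+\nabla K(p),p)$ a drift. The map $(q,p)\mapsto(p,-q)$ is a product of three such maps. By Turaev's theorem we may therefore assume that $\Psi$ is a finite product of kicks and drifts. Cut off their potentials outside a large ball, split each factor into equal parts, and insert identity maps. On $\Omega$ we obtain
\[
\Psi=\mathsf d_N\,\mathsf k_{N-1}\,\mathsf d_{N-1}\cdots\mathsf k_1\,\mathsf d_1 .
\]
Here the kicks $\mathsf k_j$ and drifts $\mathsf d_j$ have potentials $V_j,K_j$ that are supported in an open ball $B_\rho$ and have Hessians of norm at most $1/4$. We take $\rho$ so large that $\Omega$ and its images under all partial products lie in $B_\rho\times B_\rho$. Inserting more identities increases $N$ without changing $\rho$. Put $V_0=0$.

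\textbf{Step 2: A periodic reference orbit.}
Let $\theta=2\pi/N$ and $\sigma=2\sin(\theta/2)$. For a unit vector $e\in\R^d$, set
\[
a_j=a+\Lambda\cos(j\theta+1)\,e,\qquad b_j=b-\Lambda\sin\bigl((j-\tfrac12)\theta+1\bigr)\,e .
\]
These sequences have period $N$ and satisfy
\[
a_j-a_{j-1}=\sigma(b_j-b),\qquad b_{j+1}-b_j=-\sigma(a_j-a).
\]
Since $\pi$ is irrational, each sequence takes $N$ distinct values. Choose $\Lambda$ so that the values of each sequence are more than $4\rho$ apart. Then choose $a,b$ so that $a_0=0$ and $b_0+b_1=0$.

\textbf{Step 3: One Hamiltonian.}
Fix a smooth $\chi$ that equals $1$ on $B_1$ and is supported in $B_2$. The Hessian of $\psi_t(x)=\frac12|x|^2\chi(x/t)$ is bounded independently of $t$. Define
\begin{align*}
V(q)&=\sigma\psi_{\Lambda+2\rho}(q-a)+\sum_{j=0}^{N-1}(V_j-\sigma\psi_\rho)(q-a_j),\\
K(p)&=\sigma\psi_{\Lambda+2\rho}(p-b)+\sum_{j=1}^{N}(K_j-\sigma\psi_\rho)(p-b_j).
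\end{align*}
The terms within each sum have disjoint supports. Both Hessians therefore have norm at most $1/4+C\sigma$, which is at most $1/2$ for large $N$. For $x,y\in B_\rho$,
\[
\nabla V(a_j+x)=\sigma(a_j-a)+\nabla V_j(x),\qquad \nabla K(b_j+y)=\sigma(b_j-b)+\nabla K_j(y).
\]
Run $N$ leapfrog steps from $z\in\Omega$, merging consecutive half kicks. The first half kick gives $(a_0,b_1)+z$. The $j$th drift sends $(a_{j-1},b_j)+w$ to $(a_j,b_j)+\mathsf d_j(w)$. The $j$th full kick sends $(a_j,b_j)+w$ to $(a_j,b_{j+1})+\mathsf k_j(w)$. The last half kick sends $(a_N,b_N)+\Psi(z)$ to $\Psi(z)$.

\textbf{Step 4: Networks.}
Let $\tau_B(q)=B\tanh(q/B)$, applied componentwise. As $B\to\infty$, the function $V\circ\tau_B$ tends to $V$ locally in $C^2$, and its Hessian is globally bounded by $1/2+O(1/B)$. In this composition, replace $V$ by a network that is $C^2$-close to it on $[-B,B]^d$. We get networks with two hidden layers that converge to $V$ locally in $C^2$ and have $L_q\le1$. Treat $K$ in the same way. The resulting SGNs are stable, and they converge to $\Psi$ in $C^1(\Omega)$ because $N$ is fixed.
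\end{proof}

From now on it is enough to construct approximants in $\Symp$.

\section{Lower Bounds on the Jacobian}\label{sec:lower}

The \emph{action} of a closed piecewise $C^1$ curve $c$ in $\R^n$ is $\cA(c)=\frac12\oint\omega(c,c')$. For two curves with the same parameter circle, integration by parts gives
\begin{equation}\label{eq:polar}
\cA(c)-\cA(\tilde c)=\tfrac12\oint\omega(c-\tilde c,\;c'+\tilde c').
\end{equation}
Let $\Sigma\subset\Omega$ be a planar square or disc with boundary $\gamma$. If $F$ is $C^1$ and $\Phi$ is symplectic, then Stokes' theorem gives
\begin{equation}\label{eq:stokes}
\cA(F\circ\gamma)-\cA(\Phi\circ\gamma)=\int_\Sigma(F^*\omega-\omega).
\end{equation}

\begin{theorem}[Accuracy--Jacobian Inequality]\label{thm:lower}
Let $F\in C^1(\Omega;\R^n)$ be non-symplectic. There are a cube $Q\subset\Omega$ and a constant $C$ such that every symplectic $\Phi\in C^1(\Omega;\R^n)$ satisfies
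\begin{equation}\label{eq:main}
\int_Q\log^+\frac1{|\Phi-F|}\le C\int_\Omega|D\Phi| .
\end{equation}
Moreover, if $\|\Phi-F\|_{L^1(\Omega)}\le\varepsilon\le1/2$, then $\|D\Phi\|_{L^r(\Omega)}\ge c\,\ell_r(\varepsilon)$ for every $1\le r\le\infty$.
\end{theorem}

\begin{proof}
Put $u=\Phi-F$ and $g=|D\Phi|+|DF|$. Then $|Du|\le g\le C|D\Phi|$.

\textbf{Step 1: Small loops have the wrong action.}
There are indices $i,j$, a number $\kappa\in(0,1]$ and an open ball in $\Omega$ on which $(F^*\omega-\omega)(e_i,e_j)$ has constant sign and modulus at least $\kappa$. Choose a cube $Q$ and $\rho_0\in(0,1]$ so that this ball contains the square $x+[0,\rho]e_i+[0,\rho]e_j$ whenever $x\in Q$ and $0<\rho\le\rho_0$. Let $\gamma_{x,\rho}$ be the boundary of that square. By \eqref{eq:polar} and \eqref{eq:stokes},
\begin{equation}\label{eq:loop}
\oint_{\gamma_{x,\rho}}|u|\,g\,ds\ge2\kappa\rho^2 .
\end{equation}

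\textbf{Step 2: Only errors of size at most $\rho$ need to be counted.}
Define
\[
w_\rho=\frac{|u|}{\rho}\,\mathbf 1_{\{|u|\le\rho\}} .
\]
We claim that
\begin{equation}\label{eq:trunc}
\oint_{\gamma_{x,\rho}}w_\rho\,g\,ds\ge\frac{\kappa\rho}4\qquad\text{if }x\in Q\text{ and }|u(x)|\le\frac\rho2 .
\end{equation}
If $|u|\le\rho$ on the whole loop, this follows from \eqref{eq:loop}. Otherwise the loop, which passes through $x$, contains an arc along which $|u|$ goes from $\rho/2$ to $\rho$ while staying between these values. On that arc, $w_\rho\ge1/2$ and $\int g\,ds\ge\int|Du|\,ds\ge\rho/2$. This proves \eqref{eq:trunc}.

\textbf{Step 3: Averaging over positions.}
For $h\ge0$, Fubini's theorem gives $\int_Q\oint_{\gamma_{x,\rho}}h\,ds\,dx\le4\rho\int_\Omega h$. Hence
\begin{equation}\label{eq:scale}
\bigl|\{x\in Q:|u(x)|\le\rho/2\}\bigr|\le\frac{16}\kappa\int_\Omega w_\rho\,g .
\end{equation}

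\textbf{Step 4: Summing over scales.}
Take $\rho=2^{-k}\rho_0$ for $k\ge0$. At each point, the nonzero values of $w_\rho$ form a geometric sequence with ratio $2$ and with terms at most $1$. Their sum is at most $2$. Summing \eqref{eq:scale} therefore gives
\[
\int_Q\#\{k\ge1:|u(x)|\le2^{-k}\rho_0\}\,dx\le\frac{32}\kappa\int_\Omega g .
\]
The integrand is at least $\log_2^+(\rho_0/|u(x)|)-1$. Additive constants can be absorbed because $\int_\Omega|D\Phi|\ge1$, so \eqref{eq:main} follows.

\textbf{Step 5: The rates.}
Suppose that $\|u\|_{L^1}\le\varepsilon$. Since $|D\Phi|\ge1$, it suffices to treat small $\varepsilon$. By Jensen's inequality, the left side of \eqref{eq:main} is at least $|Q|\log(|Q|/\varepsilon)$. This settles $r=1$.

For $r>1$, use \eqref{eq:scale} with $\rho=\rho_0$. By Markov's inequality its left side is at least $|Q|/2$ for small $\varepsilon$. Since $w_{\rho_0}\le1$ and $\int w_{\rho_0}\le\varepsilon/\rho_0$, H\"older's inequality bounds its right side by $C\varepsilon^{1-1/r}\|D\Phi\|_{L^r}$.
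\end{proof}

\paragraph{Remark.} The proof does not use injectivity. Also, \eqref{eq:main} forces a mean Jacobian norm of order at least $\log(1/\varepsilon)$ even if accuracy $\varepsilon$ is required only on a fixed fraction of $Q$.

\section{Quantitative Universal Approximation Results}\label{sec:upper}

\subsection{Approximation of a Planar Reflection}

Let $P=[-1,1]^2$. For $z=(q,p)\in\R^2$, write $\bar z=(q,-p)$.

\begin{lemma}[Half-Turn]\label{lem:turn}
For $0<\delta\le1/4$ there is a smooth symplectic diffeomorphism $h_\delta$ of $\R^2$, supported in the interior of $P$, such that $h_\delta=-\id$ on $(1-\delta)P$ and $|Dh_\delta|\le C/\delta$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Choose an even integer $M\ge2$ with $2^{1/M}(1-\delta)\le1-\delta/2$. The convex set $B=\{q^M+p^M\le1\}$ contains the unit disc and lies in $P$. Parametrize its boundary by $c:\R/\mathbb Z\to\partial B$ with $\det(c,c')=2|B|$. By central symmetry, $c(t+\frac12)=-c(t)$. Every tangent line to $\partial B$ is at distance at least $1$ from the origin, so $|c'|\le8$.

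The chart $(\nu,t)\mapsto\nu c(t)$ has Jacobian determinant $2|B|\nu$. For $\frac12\le\nu\le1$, its derivative and the inverse of its derivative are thus bounded by absolute constants. Choose a smooth $\beta$ with $\beta=\frac12$ on $[0,1-\delta/2]$, $\beta=0$ on $[1-\delta/4,\infty)$ and $|\beta'|\le4/\delta$. Then $h_\delta(\nu c(t))=\nu c(t+\beta(\nu))$ has the stated properties.
\end{proof}

Conjugating $h_\delta$ by an affine map gives a half-turn, with parameter $\delta$, of any rectangle about its center.

\begin{proposition}[Reflection at Bounded Cost per Scale]\label{prop:reflect}
For $0<\varepsilon\le1/2$ there is a smooth symplectic diffeomorphism $\varphi$ of $\R^2$, supported in the interior of $P$, such that
\[
\int_P|\varphi(z)-\bar z|\,dz\le C\varepsilon,\qquad \|D\varphi\|_{L^r(P)}\le C_r\,\ell_r(\varepsilon)\quad(1\le r\le\infty).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: One scale.}
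For $0<\delta\le1/4$ and $a\in\{\pm\frac12\}^2$, consider the concentric squares
\[
P_a=a+\tfrac12(1-\delta)P\ \subset\ P_a'=a+\tfrac12(1-\delta/2)P .
\]
Apply half-turns with parameter $\delta/4$ to the left and right halves of $P$. On $P'_a$ this is the map $a+y\mapsto\bar a-y$. Then apply a half-turn with parameter $\delta/2$ to each of the four squares $P'_a$. Call the composite $G_\delta$. Since $(1-\delta/2)^2\ge1-\delta$, it translates $P_a$ onto $P_{\bar a}$.

The first stage permutes the squares $P'_a$ isometrically, and the second is the identity outside them. The two derivative bounds therefore do not multiply, and $|DG_\delta|\le C/\delta$.

\textbf{Step 2: Nesting.}
Let $k=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le j<k$, put $\delta_j=\frac\varepsilon4(3/2)^j\le\frac14$ and $\lambda_j=(1-\delta_j)/2$. Starting from $\varphi_k=\id$, define for $j=k-1,\dots,0$
\[
\varphi_j(a+\lambda_jy)=\bar a+\lambda_j\varphi_{j+1}(y)\qquad\bigl(y\in P,\ a\in\{\pm\tfrac12\}^2\bigr),
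\]
and $\varphi_j=G_{\delta_j}$ outside these four squares. Thus $\varphi_j$ is $G_{\delta_j}$ followed by four rescaled copies of $\varphi_{j+1}$ with disjoint supports. It is a smooth symplectic diffeomorphism supported in the interior of $P$.

\textbf{Step 3: Estimates.}
For $r<\infty$, let $e_j$ and $m_j$ be the averages over $P$ of $|\varphi_j(z)-\bar z|$ and $|D\varphi_j(z)|^r$. The four squares miss a fraction at most $2\delta_j$ of $P$, and $P$ has diameter less than $3$. The reflection sends $a+\lambda_jy$ to $\bar a+\lambda_j\bar y$. Hence
\[
e_j\le\tfrac12e_{j+1}+6\delta_j,\qquad m_j\le m_{j+1}+2\delta_j(C/\delta_j)^r .
\]
It follows that $e_0\le3\cdot2^{-k}+6\sum_j2^{-j}\delta_j\le9\varepsilon$. Likewise, $m_0\le1+Ck$ if $r=1$, and $m_0\le C_r\varepsilon^{1-r}$ if $r>1$. Finally, $\sup|D\varphi_0|\le\max_jC/\delta_j=4C/\varepsilon$. Take $\varphi=\varphi_0$.
\end{proof}

\subsection{Products of Reversals and Symplectic Maps}

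The integral $\int|D\Phi|$ is not submultiplicative, because the thin layers of two factors may coincide. Independent random translations remove this difficulty.

\begin{proposition}[Cost of a Product]\label{prop:words}
Suppose that $F=S_mR_{I_m}S_{m-1}\cdots S_1R_{I_1}S_0$ on $\Omega$, where each $S_a\in\Symp$. Then $\cC_r(F,\varepsilon)\le C\,\ell_r(\varepsilon)^m$ for $1\le r\le\infty$.
\end{proposition}

\begin{proof}
\textbf{Step 1: A random reversal.}
Fix $I$ and $T\ge1$, and let $\tau$ be uniform on $[-T,T]^2$. With $\varphi$ from Proposition~\ref{prop:reflect}, let $\Theta\in\Symp$ act on $z_i=(q_i,p_i)$ by
\[
z_i\mapsto2T\,\varphi\Bigl(\frac{z_i-\tau}{2T}\Bigr)+\bar\tau\qquad(i\in I),
\]
and fix the other coordinates. For each fixed $z\in[-T,T]^n$, the argument of $\varphi$ is uniformly distributed on a unit square inside $P$. The derivative of $\Theta$ is block diagonal. For every such $z$ and every $r<\infty$ we therefore have
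\begin{equation}\label{eq:random}
\E|\Theta(z)-R_Iz|\le C_T\,\varepsilon,\qquad \E|D\Theta(z)|^r\le C\,\ell_r(\varepsilon)^r .
\end{equation}
In addition, $|\Theta(z)|\le C_T$ and $|D\Theta(z)|\le C/\varepsilon$ for every value of $\tau$.

\textbf{Step 2: Composition.}
Put $F_0=\Phi_0=S_0$, and define
\[
F_a=S_aR_{I_a}F_{a-1},\qquad \Phi_a=S_a\Theta_a\Phi_{a-1}.
\]
Here $\Theta_a$ is the map of Step 1 for the set $I_a$ and a cube $[-T_a,T_a]^n$ containing $\Phi_{a-1}(\Omega)$. The maps $\Theta_a$ are chosen independently. By induction, $T_a$ can be taken independent of $\varepsilon$ and of the random choices. Each $S_a$ is Lipschitz on bounded sets. Conditioning on $\Phi_{a-1}$ and using \eqref{eq:random}, we obtain for every $x\in\Omega$
\begin{align*}
\E|\Phi_a(x)-F_a(x)|&\le C\varepsilon+C\,\E|\Phi_{a-1}(x)-F_{a-1}(x)|,\\
\E|D\Phi_a(x)|^r&\le C\,\ell_r(\varepsilon)^r\,\E|D\Phi_{a-1}(x)|^r .
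\end{align*}
Iterate these inequalities and integrate over $\Omega$. By Markov's inequality, some outcome satisfies both $\|\Phi_m-F\|_{L^1}\le C\varepsilon$ and $\|D\Phi_m\|_{L^r}\le C\ell_r(\varepsilon)^m$. For $r=\infty$, the second bound holds for every outcome. Now replace $\varepsilon$ by a small constant multiple of itself and apply Proposition~\ref{prop:realize}.
\end{proof}

\subsection{Factorization of Volume-Preserving Maps}

Let $R=R_{\{d\}}$, and let $\cG$ be the group generated by $\Symp$ and $R$. For example, if $\mathsf k$ is the kick with potential $V$, then $\mathsf kR\mathsf k^{-1}R$ subtracts $2\partial_dV(q)$ from $p_d$ and changes nothing else. So $\cG$ contains every coupling layer $p_d\mapsto p_d+f(q)$.

\begin{theorem}[Finite Factorization]\label{thm:factor}
Every volume-preserving target agrees on $\Omega$ with an element of $\cG$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Reduction to periodic maps near the identity.}
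Restrict the target $F$ to a convex neighborhood $U$ of $\Omega$. Composing with $R$ if necessary, assume that $\det DF=1$. The maps
\[
x\mapsto tF(0)+\frac{F(tx)-F(0)}t
\]
join $DF(0)$ to $F$ through volume-preserving embeddings of $U$, and $SL(n,\R)$ is connected. We thus have a smooth path $F_t$ of such embeddings from the inclusion to $F$.

Contracting the velocity field of this path with the volume form gives a closed $(n-1)$-form on $F_t(U)$. The Poincar\'e lemma on $U$ provides primitives that depend smoothly on $t$. Multiply them by $\chi\circ F_t^{-1}$, where $\chi\in C_c^\infty(U)$ equals $1$ near $\Omega$. The corresponding divergence-free fields generate a compactly supported volume-preserving isotopy of $\R^n$ whose final map equals $F$ on $\Omega$.

Extend this isotopy periodically from a large cube, and split it into short time intervals. It now suffices to prove that $\id+f\in\cG$ whenever $f$ is smooth, periodic for this fixed lattice, small in $C^3$, and satisfies $\det(I_n+Df)=1$.

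\textbf{Step 2: A spanning family of symplectic structures.}
Write $x\wedge y=xy^\top-yx^\top$, and let $e,e'$ be the unit vectors along $q_d,p_d$. For a linear symplectic map $A$,
\[
J-(AR)J(AR)^\top=2\,Ae\wedge Ae' .
\]
Every pair $(x,y)$ with $\omega(x,y)=1$ has the form $(Ae,Ae')$. The corresponding matrices $x\wedge y$ span all antisymmetric matrices, because the pairs with $\omega(x,y)\neq0$ are dense. Hence there are linear maps $A_1,\dots,A_M\in\cG$ such that the matrices $J_\alpha=A_\alpha JA_\alpha^\top$ form a basis of the antisymmetric matrices.

Put $\omega_\alpha=(A_\alpha^{-1})^*\omega$. A smooth diffeomorphism of $\R^n$ that preserves $\omega_\alpha$ lies in $A_\alpha\Symp A_\alpha^{-1}\subset\cG$. Every field $w=J_\alpha\nabla h$ is Hamiltonian for $\omega_\alpha$, so it satisfies $d\iota_w\omega_\alpha=0$.

\textbf{Step 3: A quadratic system.}
All functions and forms below are periodic. The unknowns are vector fields $v_1,\dots,v_{M-1}\in C^{2,1/2}$ and a function $\xi\in C^{3,1/2}$. For $f\in C^{2,1/2}$, set
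\[
v_0=0,\qquad v_M=f+\nabla\xi,\qquad u_\alpha=\id+v_\alpha ,
\]
and define
\[
\Gamma(v,\xi;f)=\bigl(u_\alpha^*\omega_\alpha-u_{\alpha-1}^*\omega_\alpha\bigr)_{\alpha=1}^M .
\]
Let $\mathcal E$ be the Banach space of closed $2$-forms of class $C^{1,1/2}$ with mean zero. We have $(\id+v)^*\omega_\alpha=\omega_\alpha+d\iota_v\omega_\alpha+v^*\omega_\alpha$, and $v^*\omega_\alpha$ has a periodic primitive. So $\Gamma$ is a continuous quadratic polynomial with values in $\mathcal E^M$. It vanishes at the origin and commutes with translations. Its derivative in $(v,\xi)$ at the origin is
\[
(v,\xi)\mapsto(d\iota_{w_\alpha}\omega_\alpha)_{\alpha=1}^M,\qquad w_\alpha=v_\alpha-v_{\alpha-1},
\]
where now $v_M=\nabla\xi$. The only constraint on the $w_\alpha$ is $\sum_\alpha w_\alpha=\nabla\xi$.

\textbf{Step 4: A right inverse.}
Given $\beta=(\beta_\alpha)\in\mathcal E^M$, define $w_\alpha^0$ by requiring $\iota_{w^0_\alpha}\omega_\alpha$ to be the coclosed primitive of $\beta_\alpha$ with mean zero. Let $Z$ be the mean-zero solution of $\Delta Z=\sum_\alpha w_\alpha^0$, and put
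\[
\xi=\dv Z,\qquad B_{ij}=\partial_jZ_i-\partial_iZ_j .
\]
Expand the antisymmetric matrix field $B$ as $\sum_\alpha h_\alpha J_\alpha$. Since $\sum_j\partial_jB_{ij}=\Delta Z_i-\partial_i\xi$, we have
\[
\sum_\alpha w^0_\alpha=\nabla\xi+\sum_\alpha J_\alpha\nabla h_\alpha .
\]
The fields $w_\alpha=w_\alpha^0-J_\alpha\nabla h_\alpha$ therefore satisfy $\sum_\alpha w_\alpha=\nabla\xi$ and $d\iota_{w_\alpha}\omega_\alpha=\beta_\alpha$. By the Schauder estimates, $w^0_\alpha\in C^{2,1/2}$, $Z\in C^{4,1/2}$ and $\xi,h_\alpha\in C^{3,1/2}$, with norms at most $C\|\beta\|$. We have constructed a bounded right inverse $\mathcal T:\beta\mapsto(v,\xi)$ that commutes with translations.

\textbf{Step 5: A smooth solution.}
Apply the implicit function theorem to $\Gamma(\mathcal T\beta;f)=0$. For small $f$ it gives a unique small solution $\beta(f)$, which depends smoothly on $f$ and has $\beta(0)=0$. By uniqueness, the map $f\mapsto\mathcal T\beta(f)$ commutes with translations.

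If $f\in C^\infty$, then $x\mapsto f(\cdot+x)$ is a smooth map into $C^{2,1/2}$. The translates of $(v,\xi)=\mathcal T\beta(f)$ then depend smoothly on $x$ as well. Evaluating them at $0$ shows that $v$ and $\xi$ are $C^\infty$.

For small $f$ we have $\sup|Dv_\alpha|<1$, so each $u_\alpha$ is a diffeomorphism of $\R^n$. The equation $\Gamma=0$ says that $u_\alpha\circ u_{\alpha-1}^{-1}$ preserves $\omega_\alpha$. Consequently $u_M=\id+f+\nabla\xi$ belongs to $\cG$ and has Jacobian determinant $1$.

\textbf{Step 6: The gradient term vanishes.}
Subtracting $\det(I_n+Df)=1$ from $\det(I_n+Df+\nabla^2\xi)=1$ gives
\[
\sum_{i,j}a_{ij}\,\partial_i\partial_j\xi=0,\qquad a=\int_0^1\operatorname{cof}(I_n+Df+t\nabla^2\xi)\,dt .
\]
For small $f$, the Frobenius norm of $a-I_n$ is everywhere at most $1/2$. Using Frobenius norms and integrating over a period cell, we get
\[
\|\nabla^2\xi\|_{L^2}=\|\Delta\xi\|_{L^2}\le\tfrac12\|\nabla^2\xi\|_{L^2}.
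\]
So the periodic function $\xi$ is constant, and $\id+f=u_M\in\cG$.
\end{proof}

\subsection{Two-Sided Bounds on the Jacobian Cost}

\begin{theorem}[The Price of Symplecticity]\label{thm:main}
Let $F$ be a volume-preserving target that is not symplectic on $\Omega$. There is an integer $m=m(F)\ge1$ such that, for $1\le r\le\infty$ and $0<\varepsilon\le1/2$,
\[
c\,\ell_r(\varepsilon)\le\cC_r(F,\varepsilon)\le C\,\ell_r(\varepsilon)^m .
\]
In particular,
\[
c\log(1/\varepsilon)\le\cC_1(F,\varepsilon)\le C\log^m(1/\varepsilon).
\]
If $F=S_1R_IS_0$ with $S_0,S_1\in\Symp$, one can take $m=1$, so the bounds match for every $r$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. By Theorem~\ref{thm:factor}, the map $F$ has the form required in Proposition~\ref{prop:words}, which gives the upper bound. The last claim is the case $m=1$ of that proposition.
\end{proof}

\section{The Sobolev Threshold for Universal Approximation}\label{sec:sobolev}

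For $0<s<1$ and $1\le r<\infty$, the norm of $W^{s,r}=W^{s,r}(\Omega;\R^n)$ is given by
\[
\|v\|_{W^{s,r}}^r=\int_\Omega|v|^r+\int_{\R^n}\frac{\mu_v(t)}{|t|^{n+sr}}\,dt,\qquad \mu_v(t)=\int_{\Omega\cap(\Omega-t)}|v(x+t)-v(x)|^r\,dx .
\]
As usual, $H^s=W^{s,2}$. A measurable map $F:\Omega\to\R^n$ is \emph{incompressible} if $|F^{-1}(B)|\le|B|$ for every Borel set $B$. Such a map need not be continuous or injective.

\subsection{The Closure Below the Threshold}

Let $\cD_k$ be the family of dyadic cubes of side $h=2^{-k}$ in $\Omega$. Let $E_kF$ be the function that equals the average $F_Q$ of $F$ on each $Q\in\cD_k$. We use the following result of Bourgain, Brezis and Mironescu \cite[Corollary A.1]{BBM}: if $sr<1$ and $F\in W^{s,r}$, then $E_kF\to F$ in $W^{s,r}$.

\begin{theorem}[Closure of SGNs]\label{thm:closure}
If $sr<1$, the closure of the stable SGNs in $W^{s,r}$ is the set of incompressible maps in $W^{s,r}$.
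\end{theorem}

\begin{proof}
Every SGN $\Phi$ satisfies $\int_\Omega\zeta\circ\Phi\le\int_{\R^n}\zeta$ for all nonnegative $\zeta\in C_c(\R^n)$. This inequality passes to $L^1$ limits, so all limits are incompressible. Conversely, let $F\in W^{s,r}$ be incompressible.

\textbf{Step 1: Matching cubes.}
Let $Q$ range over $\cD_k$, and let $Q'$ range over all dyadic cubes of side $h$ in $\R^n$, with centers $x_{Q'}$. The matrix
\[
M(Q,Q')=h^{-n}|Q\cap F^{-1}(Q')|
\]
has row sums $1$ and column sums at most $1$. Assign to the entry $(Q,Q')$ the cost $|F_Q-x_{Q'}|^r$.

We can reduce to finitely many columns without increasing the total cost. Indeed, if $N=\#\cD_k$, the total mass is $N$. The $N$ cheapest columns of a given row therefore have enough unused capacity to receive the rest of that row, and we move it there, one row at a time. By the Birkhoff--von Neumann theorem, the resulting matrix is a convex combination of matrices of injections. So there is an injection $\pi$ with
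\[
\sum_Qh^n|F_Q-x_{\pi(Q)}|^r\le\sum_{Q,Q'}h^nM(Q,Q')\,|F_Q-x_{Q'}|^r\le C\bigl(\|F-E_kF\|_{L^r}^r+h^r\bigr).
\]
Let $G$ be the map that translates each $Q$ onto $\pi(Q)$. Jensen's inequality gives
\[
\|F-E_kF\|^r_{L^r}\le Ch^{sr}\int_{|t|\le\sqrt n\,h}\frac{\mu_F(t)}{|t|^{n+sr}}\,dt=o(h^{sr}).
\]
Hence $\|G-E_kF\|_{L^r}=o(h^s)$ as $k\to\infty$.

\textbf{Step 2: Convergence in $W^{s,r}$.}
Suppose that $v$ is affine on each $Q\in\cD_k$. Then $h^n\sup_Q(|v|+h|Dv|)^r\le C\int_Q|v|^r$. For $|t|\le h$, translation by $t$ moves a fraction at most $C|t|/h$ of each cube out of that cube. It follows that $\mu_v(t)\le C\min(1,|t|/h)\|v\|^r_{L^r}$ for all $t$. Since $sr<1$, integration gives
\begin{equation}\label{eq:inverse}
\|v\|_{W^{s,r}}\le Ch^{-s}\|v\|_{L^r}.
\end{equation}
Taking $v=G-E_kF$ shows that $G\to F$ in $W^{s,r}$ as $k\to\infty$.

Now fix $k$. For $\eta>0$, let $G_\eta$ translate each $Q$ so that its center goes to $(1+\eta)x_{\pi(Q)}$. The closed image cubes are pairwise disjoint, and \eqref{eq:inverse} shows that $G_\eta\to G$ as $\eta\to0$. It remains to approximate a fixed $G_\eta$ by elements of $\Symp$. Constants may now depend on $G_\eta$.

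\textbf{Step 3: Separating the source cubes.}
Let $b\ge0$ be a smooth unimodal function with integral $1$ and support in $[-1,1]$. For $0<\delta<h/2$, define a diffeomorphism $\alpha$ of $\R$ by
\[
\alpha(0)=0,\qquad\alpha'(t)=1+\sum_{j=1}^{1/h-1}\frac1\delta\,b\Bigl(\frac{t-jh}\delta\Bigr).
\]
The planar maps $(q,p)\mapsto(\alpha(q),p/\alpha'(q))$ and $(q,p)\mapsto(q/\alpha'(p),\alpha(p))$ are symplectic diffeomorphisms. Their composite is
\[
a_\delta(q,p)=\Bigl(\frac{\alpha(q)}{\alpha'(\tilde p)},\ \alpha(\tilde p)\Bigr),\qquad\tilde p=\frac p{\alpha'(q)} .
\]
Outside the $\delta$-neighborhood of the grid lines, it translates the square $[jh,(j+1)h]\times[lh,(l+1)h]$ by $(j,l)$. The translated closed squares are pairwise disjoint.

On any horizontal or vertical segment in $[0,1]^2$, the functions $\alpha(q)$, $1/\alpha'(\tilde p)$ and $\alpha(\tilde p)$ are bounded and have boundedly many intervals of monotonicity, uniformly in $\delta$. So $a_\delta$ has uniformly bounded variation on these segments, and it is bounded in $L^\infty\cap W^{1,1}([0,1]^2)$. Let $A_\delta\in\Symp$ apply $a_\delta$ in each plane $(q_i,p_i)$. This family is bounded in $L^\infty\cap W^{1,1}(\Omega)$. As $\delta\to0$, it converges almost everywhere to a map that translates the cubes of $\cD_k$ onto disjoint closed cubes.

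\textbf{Step 4: Moving the separated cubes.}
There is an $S\in\Symp$, independent of $\delta$, that translates each separated cube to its position under $G_\eta$. To construct it, first dilate the configuration of centers by a large factor. Then follow the dilated copy of a path of configurations of distinct points, which joins the initial centers to the final ones. Finally, undo the dilation. The cubes keep their size and remain disjoint throughout. The motion of each cube is generated by a time-dependent linear Hamiltonian. Cut these Hamiltonians off in disjoint neighborhoods of the moving cubes, and let $S$ be the final map of the flow of their sum.

\textbf{Step 5: Passing to the limit.}
The maps $v_\delta=S\circ A_\delta-G_\eta$ tend to $0$ almost everywhere and are bounded in $L^\infty\cap BV(\Omega)$. Hence $\|v_\delta\|_{L^r}\to0$, and $\mu_{v_\delta}(t)\to0$ for each $t$. Moreover, $\mu_{v_\delta}(t)\le C|t|$ uniformly in $\delta$. The function $|t|^{1-n-sr}$ is integrable on $\{|t|\le\sqrt n\}$ because $sr<1$. By dominated convergence, $v_\delta\to0$ in $W^{s,r}$. Proposition~\ref{prop:realize} completes the proof.
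\end{proof}

\subsection{Rigidity at and Above the Threshold}

We use two standard facts about fractional Sobolev spaces \cite{Tr}. First, $W^{s,r}(S^1)$ embeds in $H^{1/2}(S^1)$ if $r\le2$ and $sr\ge1$, or if $r>2$ and $s>1/2$. Second, for a box $Y\subset\R^{n-1}$,
\begin{equation}\label{eq:slice}
\int_Y\|v(\cdot,y)\|^r_{W^{s,r}(S^1)}\,dy\le C\|v\|^r_{W^{s,r}(S^1\times Y)} .
\end{equation}

\begin{proposition}[Rigidity]\label{prop:rigid}
Assume that $r\le2$ and $sr\ge1$, or that $r>2$ and $s>1/2$. If $F\in C^1(\Omega;\R^n)$ is not symplectic, then $\|\Phi-F\|_{W^{s,r}}\ge c>0$ for every symplectic $\Phi\in C^1(\Omega;\R^n)$.
\end{proposition}

\begin{proof}
Take $i,j,\kappa$ and the ball from Step 1 of the proof of Theorem~\ref{thm:lower}. Inside the ball, choose the product of an annulus in the $(e_i,e_j)$-plane with a cube in the other coordinates. Polar coordinates identify this set with $S^1\times Y$ by a bi-Lipschitz map. The circles $\gamma_y$, $y\in Y$, bound discs in the ball whose areas are bounded below.

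Put $u=\Phi-F$. By \eqref{eq:stokes}, \eqref{eq:polar} and Parseval's identity,
\[
c\le|\cA(\Phi\circ\gamma_y)-\cA(F\circ\gamma_y)|\le C\|u\circ\gamma_y\|_{H^{1/2}}\bigl(\|u\circ\gamma_y\|_{H^{1/2}}+2\|F\circ\gamma_y\|_{H^{1/2}}\bigr).
\]
So $\|u\circ\gamma_y\|_{H^{1/2}}$ is bounded below, uniformly in $y$ and $\Phi$. The embedding and \eqref{eq:slice} give the claim.
\end{proof}

\begin{corollary}[Sharp Threshold]
Let $1\le r\le2$ and $0<s<1$. A volume-preserving target that is not symplectic on $\Omega$ is a limit of stable SGNs in $W^{s,r}$ if and only if $sr<1$. In particular, it is such a limit in $H^s$ if and only if $s<1/2$.
\end{corollary}

\begin{proof}
A volume-preserving target is smooth and incompressible. Apply Theorem~\ref{thm:closure} and Proposition~\ref{prop:rigid}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

The uniform approximation claimed for SGNs in \cite{AA} cannot hold, but two statements can replace it.
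\begin{enumerate}
\item \textbf{Approximation in Mean:} Every smooth volume-preserving target is approximable with polylogarithmic mean Jacobian norm. One logarithm is necessary for every non-symplectic target, and one is sufficient for momentum reversals.
\item \textbf{Approximation with Fractional Derivatives:} SGNs are universal in $H^s$ for $s<1/2$, and they are not universal in $H^{1/2}$.
\end{enumerate}

We leave three questions open.
\begin{enumerate}
\item \textbf{The Exponent $m$:} For a general target, our upper and lower bounds differ by the power $m(F)$. We do not know whether $m=1$ is always possible.
\item \textbf{Large Integrability Exponents:} Our results do not determine the closure in $W^{s,r}$ when $r>2$ and $1/r\le s\le1/2$.
\item \textbf{Network Size:} Proposition~\ref{prop:realize} is qualitative. We have not bounded the number of weights or leapfrog steps needed to attain these Jacobian costs.
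\end{enumerate}

\end{document}
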